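\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\T{\mathbb T}
\def\G{\mathcal G}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\e{\varepsilon}
\def\Lip{\operatorname{Lip}}
\def\slope{\operatorname{slope}}
\def\sgn{\operatorname{sgn}}

\title{Atoms of the exposure time and a sharp tail bound\\ for estimating the incubation time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groeneboom showed that the nonparametric maximum likelihood estimator (MLE) of an incubation time distribution has a Chernoff limit if the exposure time has a smooth density. We determine how far this extends. The exposure distribution may be any distribution on a compact subset of $(0,\infty)$. The incubation time is assumed to have a continuous density on a bounded interval, positive in the interior and subject to a mild endpoint condition. The MLE then always has a cube root limit, given by isotonic regressions which are linked through the atoms of the exposure distribution. Groeneboom's limit holds at an interior point if and only if no atom joins that point to another interior point. So it holds for Cantor distributions, and an arbitrarily small atom can destroy it. We also give a lower bound for the tails of all uniformly cube root consistent estimators. The MLE attains the exponent of this bound for each of these exposure distributions.
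\end{abstract}

\section{Introduction}

A person is exposed to a disease during a period $[0,E]$ and is infected at a time $U$ which, given $E$, is uniform on this period. Symptoms start at $S=U+V$, where the incubation time $V$ is independent of $(E,U)$. We write $F_0$ and $F_E$ for the distribution functions of $V$ and $E$. From independent copies $(E_i,S_i)$, $i=1,\dots,n$, one estimates $F_0$ by the nonparametric MLE $\hat F_n$. By this we mean any measurable maximizer of
\[
\sum_{i=1}^n\log\{F(S_i)-F(S_i-E_i)\}
\]
over the distribution functions with $F(0)=0$.

Let $F_0$ have support $[0,M]$ and density $f_0$, and let $t_0\in(0,M)$. Theorem 4.1 of Groeneboom \cite{G24} states that
\begin{equation}\label{chernoff}
n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\stackrel{d}{\longrightarrow}\{4f_0(t_0)/c(t_0)\}^{1/3}Z.
\end{equation}
Here $Z$ has Chernoff's distribution, the law of the minimizer of two-sided standard Brownian motion plus $s^2$, and
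\begin{equation}\label{c}
c(t)=\int\frac1e\left[\frac1{F_0(t)-F_0(t-e)}+\frac1{F_0(t+e)-F_0(t)}\right]dF_E(e).
\end{equation}
The proof takes $F_E$ to have a positive density, with bounded derivative, on an interval which stays away from zero and extends beyond $M/2$.

The constant (\ref{c}) makes sense without any smoothness of $F_E$, but the hardest step of the proof depends on smoothness. The likelihood equations near $t_0$ contain an $F_E$-average of the errors $\hat F_n-F_0$ near the points $t_0\pm e$. Following the treatment of interval censoring in \cite{G96}, this average is shown to be negligible because it is a smooth functional. Groeneboom and Jongbloed \cite{GJ25} attribute this to absolute continuity. They argue that the term is not negligible if $E$ is constant, and conjecture a different limit for that case. If the onset times are also rounded, the problem becomes finite dimensional \cite{G23}.

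We treat general exposure distributions, under the following conditions.
\begin{enumerate}
\item[(A1)] $F_0$ is concentrated on $[0,M]$. Its density $f_0$ is continuous on $[0,M]$, positive on $(0,M)$, and satisfies $f_0\ge c_0F_0(1-F_0)$ for some $c_0>0$.
\item[(A2)] $F_E$ is concentrated on an interval $[a,b]$, where $0<a<b<\infty$.
\end{enumerate}
We may and do assume $a<M$. At the endpoints, (A1) asks a little more than is stated in \cite{G24}. The inequality in (A1) holds if, near each endpoint, $f_0$ is monotone or bounded away from zero. In particular it holds for the truncated Weibull distribution used there.

In Section \ref{sec:limit} we obtain the limit distribution of the MLE under (A1) and (A2). In Section \ref{sec:lower} we compute an exponent $\gamma$ such that no uniformly cube root consistent estimator has a limiting tail lighter than $\exp\{-(\gamma+o(1))x^3\}$, and we show that the MLE has exactly this tail. It follows that (\ref{chernoff}) holds if and only if
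\begin{equation}\label{noatom}
F_E\text{ has no atom in }\bigl(0,\max\{t_0,M-t_0\}\bigr).
\end{equation}
If (\ref{noatom}) holds, no estimator in this class can reduce the constant in (\ref{chernoff}). If it fails, none can achieve (\ref{chernoff}).

The proofs do not use smooth functional theory. In Sections \ref{sec:char} and \ref{sec:cons} we write the MLE as a fixed point of a convex minorant map, which we then iterate from $F_0$. The first step is essentially the ``toy estimator'' of \cite{GW92}. Isotonic regression is known to be a contraction for the supremum norm and related norms, see \cite{YB19}. We need a pointwise substitute for this property, and obtain it from random Lipschitz majorants. The lower bound uses the change of measure argument of Bahadur \cite{B60}. The cubic tail of $Z$ was found in \cite{G89}; moderate deviations for monotone estimators in the classical models are studied in \cite{GXZ18}.

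\section{Characterization of the MLE}\label{sec:char}

Observation $i$ tells us that $V_i\in I_i=(S_i-E_i,S_i]$. Since $S_i-E_i<M$, moving the mass of $\hat F_n$ on $(M,\infty)$ to $M$ does not decrease the likelihood. It also leaves $\hat F_n(t_0)$ unchanged, so we assume $\hat F_n(M)=1$.

Let $\nu$ be the symmetric measure on $\{a\le|z|\le b\}$ with $\nu(de)=e^{-1}dF_E(e)$ for $e>0$, and put
\[
q(x,z)=|F_0(x+z)-F_0(x)|,\qquad \phi=F_0(1-F_0).
\]
Then $c(t)=\int q(t,z)^{-1}\nu(dz)$. We record each endpoint of $I_i$ together with the step to the other endpoint, which gives the pairs $(S_i,-E_i)$ and $(S_i-E_i,E_i)$. Let $\Q_n$ put mass $1/n$ on each such pair $(x,z)$ with $x\in(0,M)$. Its expectation is $dQ=q(x,z)\,dx\,\nu(dz)$, $x\in(0,M)$.

For a distribution function $F$ with $F(0)=0$ and $F(M)=1$, and for $x\in(0,M)$, define
\[
w_F(x,z)=\begin{cases}
1-F(x),&x+z\le0,\\
F(x)\{1-F(x)\}/|F(x+z)-F(x)|,&0<x+z<M,\\
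F(x),&x+z\ge M,
\end{cases}
\]
and $\psi_F(x,z)=-\sgn(z)w_F(x,z)$. These will only be used where the denominator is positive. The factor $F(1-F)$ removes the singularities at $0$ and $M$, as it does in the integral equations of \cite{G24}. By a point of increase of a monotone function we mean a point of the support of its Stieltjes measure.

\begin{lemma}\label{lem:char}
The function $\Psi_n(x)=\int_{x'\le x}\psi_{\hat F_n}(x',z)\,d\Q_n(x',z)$ is nonnegative and vanishes outside $(0,M)$. At each point of increase $\tau$ of $\hat F_n$ we have $\Psi_n(\tau-)\wedge\Psi_n(\tau)=0$.
\end{lemma}

\begin{proof}
Consider the left-continuous step function $\Phi(x)=1-n^{-1}\sum_i1_{I_i}(x)/\hat F_n(I_i)$. Perturbing $\hat F_n$ towards a point mass gives $\Phi\ge0$ on $(0,\infty)$. Since $\int\Phi\,d\hat F_n=0$, we have $\Phi=0$ almost everywhere for $d\hat F_n$. Let $\Phi^+(x)=\Phi(x+)$ and $\hat\phi=\hat F_n(1-\hat F_n)$. Then
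\[
d(\Phi^+\hat\phi)=\Phi\,d\hat\phi+\hat\phi\,d\Phi^+=\hat\phi\,d\Phi^+=d\Psi_n,
\]
so $\Psi_n=\Phi^+\hat\phi$. Each neighborhood of $\tau$ contains a zero of $\Phi$, which gives the last statement.
\end{proof}

These are the conditions that describe a convex minorant. Let $D(x)=\int_0^xd(x')\,dx'$ for a weight function $d$ bounded away from $0$ and $\infty$. Let $Y$ be a cadlag function with $Y(x)/|x|\to\infty$ as $|x|\to\infty$. We write $\slope(Y)$ for the right-continuous slope of the greatest convex minorant of the diagram $\{(D(x),Y(x)):x\in\R\}$, viewed as a function of $x$. A right-continuous nondecreasing $G$, unbounded in both directions, equals $\slope(Y)$ if and only if, for some $\Psi$,
\begin{equation}\label{fenchel}
dY=G\,dD+d\Psi,\qquad\Psi\ge0,\qquad\Psi(\tau-)\wedge\Psi(\tau)=0\text{ at the points of increase of }G.
\end{equation}

\section{Consistency and a fixed point equation}\label{sec:cons}

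From now on
\[
u=\hat F_n-F_0,\qquad h=n^{-1/3},\qquad\kappa=n^{-1/5},
\]
and $C$ denotes a constant that may change from line to line. We use that the monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/\delta$, for every probability measure (\cite{VW96}, Theorem 2.7.5).

\begin{lemma}\label{lem:cons}
Under (A1) and (A2), $\P(\|u\|_\infty>\kappa)\to0$.
\end{lemma}

\begin{proof}
If $s-e\in[(j-1)a,ja)$ and $e\ge a$, then $\{F(s)-F(s-e)\}^{1/2}$ is the Euclidean norm of
\[
\bigl(\{F(s)-F(ja)\}^{1/2},\ \{F(ja)-F(s-e)\}^{1/2}\bigr).
\]
The coordinates are bounded monotone functions of $s$ and $s-e$, and only finitely many $j$ matter. So the square roots of the densities $e^{-1}\{F(s)-F(s-e)\}$, with $F$ concentrated on $[0,M]$, have bracketing entropy at most $C/\delta$ in $L_2(ds\,dF_E)$. For such a class the Hellinger error of the MLE is $O_p(n^{-1/3})$, uniformly in the true density (\cite{vdG00}, Theorem 7.4). Hence
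\[
\int\|u(\cdot+e)-u\|_2^2\,dF_E(e)=O_p(n^{-2/3}).
\]
Since $u$ vanishes outside $(0,M)$, telescoping gives $\|u\|_2\le\lceil M/a\rceil\,\|u(\cdot+e)-u\|_2$ for each $e\ge a$. Since $\hat F_n$ is monotone and $F_0$ is Lipschitz, $\|u\|_\infty^3\le C\|u\|_2^2$. Thus $\|u\|_\infty=O_p(n^{-2/9})$.
\end{proof}

Let $q_0>0$ be the smallest $F_0$-mass of a subinterval of $[0,M]$ of length $a$. We take $n$ so large that $4\kappa\le q_0$. The function $w=w_{F_0}$ is bounded, and Lipschitz in $x$ uniformly in $z$. Moreover,
\begin{equation}\label{wlower}
w(x,z)\ge F_0(x)\quad(z>0),\qquad w(x,z)\ge1-F_0(x)\quad(z<0).
\end{equation}
If $\|F-F_0\|_\infty\le\kappa$, then $|w_F-w|\le C\kappa$. As our weight we take
\[
d(x)=\int w(x,z)\,\nu(dz)=\phi(x)c(x),\qquad x\in(0,M),
\]
continued by constants to a continuous function on $\R$. It is Lipschitz, and $1/b\le d\le C$ by (\ref{wlower}). Define the operator
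\[
Py(x)=\int p(x,z)\,y(x+z)\,\nu(dz),\qquad p(x,z)=\frac{\phi(x)}{d(x)\max\{q(x,z),q_0\}},\qquad x\in\R.
\]
On the event $\|u\|_\infty\le\kappa$ we define a noise process by its increments over intervals $J$:
\begin{equation}\label{noise}
W_n(J)=\int_{x\in J}\psi_{\hat F_n}\,d(\Q_n-Q)+\int_{J\cap(0,M)}\int(w_{\hat F_n}-w)\{u(x+z)-u(x)\}\,\nu(dz)\,dx.
\end{equation}
Off this event we put $W_n=0$. The last term of (\ref{noise}) is at most $C\kappa^2|J|$ in absolute value. Finally, let $F^*$ be the continuous function which equals $F_0$ on $[0,M]$ and has slope $1$ elsewhere, and put
\[
\G y=\slope\Bigl(\int_0^{\,\cdot}(F^*+Py)\,dD+W_n\Bigr)-F^*.
\]

\begin{lemma}\label{lem:fixed}
On the event $\|u\|_\infty\le\kappa$ we have $u=\G u$.
\end{lemma}

\begin{proof}
In all three cases of its definition, $w_F|F(x+z)-F(x)|=F(x)\{1-F(x)\}$. Therefore
\[
\psi_{\hat F_n}q=w_{\hat F_n}\{F_0(x)-F_0(x+z)\}=-\sgn(z)\hat\phi(x)+w_{\hat F_n}\{u(x+z)-u(x)\}.
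\]
The first term on the right has $\nu$-integral zero. If $x\in(0,M)$ and $u(x+z)\ne0$, then $q(x,z)\ge q_0$. It follows that $d\Psi_n=dW_n+(Pu-u)\,dD$, where all terms vanish outside $(0,M)$. Equivalently,
\[
(F^*+Pu)\,dD+dW_n=(F^*+u)\,dD+d\Psi_n.
\]
The function $F^*+u$ is nondecreasing, and Lemma \ref{lem:char} gives (\ref{fenchel}).
\end{proof}

\section{Asymptotic distribution of the MLE}\label{sec:limit}

For distinct $t,t'\in(0,M)$, put
\[
c(t,t')=\frac{\nu(\{t'-t\})}{|F_0(t')-F_0(t)|},\qquad L(t,t')=-c(t,t'),\qquad L(t,t)=c(t),
\]
and let $c(t,t)=0$. Two points are thus linked if their distance is an atom of $F_E$. We have $\sum_{t'}c(t,t')\le c(t)$, so the symmetric kernel $L$ is nonnegative definite. Let $B_t$, $t\in(0,M)$, be jointly Gaussian two-sided Brownian motions with $B_t(0)=0$, whose increments over intervals satisfy
\[
\operatorname{cov}\{B_t(I),B_{t'}(J)\}=L(t,t')\,|I\cap J|.
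\]
Start from $v^0_t=0$. Given $v^k$, let $f_0(t)s+v_t^{k+1}(s)$ be the right derivative at $s$ of the greatest convex minorant of
\begin{equation}\label{network}
s\mapsto\tfrac12f_0(t)s^2+\frac{B_t(s)}{c(t)}+\sum_{t'}\frac{c(t,t')}{c(t)}\int_0^sv^k_{t'}(r)\,dr,\qquad s\in\R.
\end{equation}
Let $\Gamma$ be the additive group generated by the atoms of $F_E$, with $\Gamma=\{0\}$ if there are none. Then $v^k_{t_0}$ involves only the sites in the countable set $\T=(t_0+\Gamma)\cap(0,M)$.

\begin{theorem}\label{th:limit}
Let (A1) and (A2) hold and let $t_0\in(0,M)$. Almost surely, the recursion (\ref{network}) is well defined and $v^k_{t_0}(0)$ converges as $k\to\infty$. Its limit $X$ has a symmetric distribution, and
\[
n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\stackrel{d}{\longrightarrow}X.
\]
If (\ref{noatom}) holds, $X$ is distributed as $\{4f_0(t_0)/c(t_0)\}^{1/3}Z$.
\end{theorem}

The proof is in Section \ref{app:limit}. Note that the continuous part of $F_E$ enters the limit only through $c(t)$. The errors near two points whose difference is not in $\Gamma$ are asymptotically independent and centered. An atomless measure therefore averages them out, whether or not it has a density.

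\section{A lower bound, attained by the MLE}\label{sec:lower}

A lower bound needs some uniformity, to exclude estimators such as the constant $F_0(t_0)$. For $A\ge1$, let $\mathcal F_A$ be the set of distribution functions with a density $f$ satisfying $f_0/A\le f\le Af_0$.

\begin{definition}
A sequence of estimators $T_n$ is \emph{uniformly cube root consistent} if, for each $A$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F_A}\P_F\bigl(n^{1/3}|T_n-F(t_0)|>K\bigr)=0.
\]
The estimators are allowed to depend on $F_E$ and $F_0$.
\end{definition}

Let $\ell_2(c)$ be the space of vectors $(y_t)_{t\in\T}$ with finite squared norm $\sum_tc(t)y_t^2$. On this space we define
\[
\cE(y)=\sum_{t,t'}L(t,t')y_ty_{t'}=\sum_{t<t'}c(t,t')(y_t-y_{t'})^2+\sum_t\Bigl\{c(t)-\sum_{t'}c(t,t')\Bigr\}y_t^2.
\]
By Lemma \ref{lem:P} below, $\cE^{1/2}$ is an equivalent norm. Let $\cH=L_2(\R;\ell_2(c))$. Let $\mathcal C$ consist of the $y\in\cH$ such that $s\mapsto f_0(t)s+y_t(s)$ is nondecreasing and right-continuous for each $t\in\T$, and $y_{t_0}(0)\ge1$. Our exponent is
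\begin{equation}\label{gamma}
\gamma=\inf_{y\in\mathcal C}\ \tfrac12\int\cE(y(s))\,ds.
\end{equation}
It is the smallest Kullback--Leibler cost of raising $F_0(t_0)$ by $n^{-1/3}$ through local changes at the sites of $\T$ that preserve monotonicity.

\begin{theorem}\label{th:lower}
Let (A1) and (A2) hold and let $t_0\in(0,M)$.
\begin{enumerate}
\item[(i)] Each uniformly cube root consistent sequence $T_n$ satisfies
\[
\liminf_{x\to\infty}\ x^{-3}\liminf_{n\to\infty}\ \log\P_{F_0}\bigl(n^{1/3}\{T_n-F_0(t_0)\}>x\bigr)\ge-\gamma.
\]
\item[(ii)] The sequence $\hat F_n(t_0)$ is uniformly cube root consistent, and its limit $X$ satisfies
\[
\lim_{x\to\infty}x^{-3}\log\P(X>x)=-\gamma.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:lower}. To evaluate $\gamma$, define $R$ by $1/R=\inf\{\cE(y):y_{t_0}=1\}$. This is the effective resistance between $t_0$ and the ground in the electrical network with energy $\cE$, see \cite{DS84}.

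\begin{lemma}\label{lem:gamma}
We have
\[
0<\frac1{6f_0(t_0)R}\le\gamma\le\frac{c(t_0)}{6f_0(t_0)}.
\]
The upper bound is attained if and only if (\ref{noatom}) holds. The lower bound is attained if $f_0(t)\ge f_0(t_0)$ for all $t\in\T$.
\end{lemma}

\begin{proof}
Write $f=f_0(t_0)$ and $g(s)=(1-fs)_+1_{\{s\ge0\}}$, so that $\int g^2=1/(3f)$. Each $y\in\mathcal C$ satisfies $y_{t_0}\ge g$ on $[0,1/f]$, which gives the lower bound.

Conversely, let $\alpha\in\ell_2(c)$ satisfy $\alpha_{t_0}=1$ and $0\le\alpha_t\le f_0(t)/f$. Then $(\alpha_tg)_t\in\mathcal C$, so $\gamma\le\cE(\alpha)/(6f)$. Taking $\alpha$ to be the indicator of $t_0$ gives the upper bound. Truncation to $[0,1]$ does not increase $\cE$, which gives the last statement.

Under (\ref{noatom}) the site $t_0$ has no links, so $1/R=c(t_0)$. Otherwise $c(t_0,t')>0$ for some $t'\in\T$. Take $\alpha_{t_0}=1$, $\alpha_{t'}=\delta$, and $\alpha_t=0$ elsewhere. For small $\delta>0$,
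\[
\cE(\alpha)=c(t_0)-2\delta c(t_0,t')+\delta^2c(t')<c(t_0).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Under (A1) and (A2), the following are equivalent for $t_0\in(0,M)$.
\begin{enumerate}
\item[(a)] Condition (\ref{noatom}) holds.
\item[(b)] The MLE satisfies (\ref{chernoff}).
\item[(c)] Some uniformly cube root consistent sequence satisfies (\ref{chernoff}) in place of the MLE.
\end{enumerate}
No uniformly cube root consistent sequence has a limit $\theta Z$ with $0\le\theta<\{4f_0(t_0)/c(t_0)\}^{1/3}$.
\end{corollary}

\begin{proof}
Theorem \ref{th:limit} gives (a)$\Rightarrow$(b), and Theorem \ref{th:lower}(ii) gives (b)$\Rightarrow$(c). By \cite{G89}, $\log\P(Z>x)\sim-\frac23x^3$. So, by Theorem \ref{th:lower}(i), a limit $\theta Z$ requires $\theta^3\ge2/(3\gamma)$. By Lemma \ref{lem:gamma}, $2/(3\gamma)\ge4f_0(t_0)/c(t_0)$, with equality only under (\ref{noatom}).
\end{proof}

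\begin{example}
If $F_E$ is the Cantor distribution on $[1,2]$, then (\ref{chernoff}) holds at each $t_0\in(0,M)$, however large $M$ is. Now take $M>2$, and mix any $F_E$ satisfying (A2) with a point mass at $1$ of arbitrarily small positive weight. Then (\ref{chernoff}) fails at each $t_0\in(0,M)$.
\end{example}

\begin{example}
The effect of an atom can be arbitrarily large. Let $F_0$ be uniform on $[0,M]$, $M>2$, and let $t_0=M/2$. If $E$ is uniform on $[1,1+\delta]$, then $\gamma=Mc(t_0)/6$, which tends to $M^2/3$ as $\delta\downarrow0$. If $E=1$, the network consists of two paths from $t_0$ to the ground, with resistances $F_0(t_0)$ and $1-F_0(t_0)$. Hence $R=1/4$ and $\gamma=2M/3$, which is smaller by the factor $M/2$. For this $F_0$, the last exponent agrees with that of the limit conjectured in \cite{GJ25}.
\end{example}

\section{Conclusion}

Under (A1) and (A2), the limit (\ref{chernoff}) needs neither a density for the exposure time nor exposure times longer than $M/2$. Its exact range of validity is (\ref{noatom}). Outside this range the limit has heavier tails, and the same is true for every uniformly cube root consistent estimator. In both cases the MLE has the best possible tail exponent. This optimality concerns large errors, and we do not claim that the MLE minimizes the mean squared error. Exposure times that can be arbitrarily close to zero are not covered.

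\section{Appendix}

The bounds in Lemma \ref{lem:cons} and in Sections \ref{app:P} to \ref{app:iter} depend on $F_0$ only through $M$, $c_0$, $\sup f_0$ and a lower bound for $q_0$. They do not use the continuity of $f_0$. They therefore hold uniformly when the true distribution function ranges over $\mathcal F_A$.

\subsection{The operator $P$}\label{app:P}

We use the metric $\lambda(x,x')=|F^*(x)-F^*(x')|$. Let $\Lip(y)$ be the Lipschitz constant of $y$ for this metric, and let $\|y\|_*=\|y\|_\infty+\Lip(y)$. Let $P_0$ be the matrix with entries $c(t,t')/c(t)$, $t,t'\in\T$, so that $\cE(y)=\langle y,y-P_0y\rangle$ in $\ell_2(c)$.

\begin{lemma}\label{lem:P}
There is a $\rho<1$ such that $\|P^ky\|_\infty\le C\rho^k\|y\|_\infty$ and $\|P^ky\|_*\le C\rho^k\|y\|_*$ for all $k\ge0$. The norm of $P_0$ on $\ell_2(c)$ is at most $\rho$.
\end{lemma}

\begin{proof}
The kernel $P$ is dominated by that of the Markov chain with step distribution $w(x,z)\nu(dz)/d(x)$, killed once it is outside $(0,M)$. By (\ref{wlower}), this chain steps away from the median of $F_0$ with probability bounded below. After $\lceil M/a\rceil$ such steps it has left $(0,M)$. This proves the first bound.

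The function $p$ is Lipschitz in $x$, uniformly in $z$. So, for bounded Lipschitz $y$, we have $(Py)'=P(y')+\dot Py$ almost everywhere, where $\|\dot Py\|_\infty\le C\|y\|_\infty$. Hence
\[
(P^ky)'=P^k(y')+\sum_{j<k}P^j\dot PP^{k-1-j}y.
\]
Since $\|y'\|_\infty\le C\Lip(y)$, this is bounded by $C(k+1)\rho^k\|y\|_*$. Next, $Py=\phi\tilde y$, where $\tilde y$ and $\tilde y'$ are bounded by $C(\|y\|_\infty+\|y'\|_\infty)$. As $|\phi'|\le f_0$ and $\phi\le f_0/c_0$, we get
\[
\Lip(Py)\le C(\|y\|_\infty+\|y'\|_\infty).
\]
Applying this to $P^{k-1}y$, and increasing $\rho$ slightly, gives the second bound.

Finally, $P_0$ is self-adjoint on $\ell_2(c)$ and $P_0^k1\le P^k1\le C\rho^k$ on $\T$. Schur's test gives $\|P_0\|^k=\|P_0^k\|\le C\rho^k$ for all $k$.
\end{proof}

\subsection{Bounds for the noise}\label{app:noise}

Let $\xi(x)$ be the supremum of $|W_n(J)|/|J|$ over the intervals $J$ of length at least $h$ whose closure contains $x$. For constants $C_0\ge1$ and $\eta\in(0,1]$, define
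\begin{equation}\label{zeta}
\zeta(x)=\sup_{x'}\bigl[C_0\{h+\xi(x')\}-\eta\lambda(x,x')\bigr].
\end{equation}
Then $\zeta\ge C_0(h+\xi)$ and $\Lip(\zeta)\le\eta$. For random variables, $\|\cdot\|_r$ denotes the $L_r(\P)$-norm.

\begin{lemma}\label{lem:noise}
For all $x\in\R$,
\[
\|\xi(x)\|_5\le Ch\{\phi(x)+h\}^{1/5},\qquad\|\zeta(x)\|_3\le C_\eta h.
\]
Moreover, $\sup_x\zeta(x)\to0$ in probability.
\end{lemma}

\begin{proof}
We use Lemma 3.4.2 and Theorem 2.14.5 of \cite{VW96}. Consider a uniformly bounded class of functions with envelope $H$, with $L_2$-norms below $\sigma$, and with bracketing integral $\mathcal J$ up to $\sigma$. By these results, the supremum of the empirical process over the class has $L_5$-norm at most
\[
C\bigl\{\mathcal J+\mathcal J^2/(\sigma^2\sqrt n)+n^{-3/10}\|H\|_5\bigr\}.
\]
We apply this separately to the left and right endpoints that make up $\Q_n$.

Let $I$ be an interval of length $T\ge h$. Consider the functions $\psi_F1_J$, for intervals $J\subset I$ and $\|F-F_0\|_\infty\le\kappa$. They vanish off a set of $Q$-mass at most $CT$, and $\psi_F$ is a bounded Lipschitz function of $(F(x),F(x+z))$. So their bracketing entropy at radius $\delta\sqrt T$ is at most $C/\delta$. The same holds for the functions $(\psi_F-\psi_{F_0})1_J$. Suppose that the $L_2(Q)$-norms in such a class are at most $C\delta\sqrt T$, with $\kappa\le\delta\le2$. Since $nT\ge n^{2/3}$, the bound above gives
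\begin{equation}\label{maximal}
\Bigl\|\sup_g\Bigl|\int g\,d(\Q_n-Q)\Bigr|\,\Bigr\|_5\le C\sqrt{T\delta/n}.
\end{equation}
For the second class we can take $\delta=\kappa$. For the first we can take $\delta^2=\sup_I\phi+\kappa^2$, because $wq=\phi$.

Let $\xi_j$ be the supremum of $\xi$ on $[jh,(j+1)h]$. The relevant intervals with length between $2^ih$ and $2^{i+1}h$ lie in one interval of length $2^{i+3}h$. On that interval $\phi+\kappa^2\le C2^i\{\phi(jh)+h\}$. Using (\ref{noise}), (\ref{maximal}) and $\kappa^2=h^{6/5}$, we get
\[
\|\xi_j\|_5\le C\kappa^2+Ch\sum_{i\ge0}2^{-i/4}\{\phi(jh)+h\}^{1/4}\le Ch\{\phi(jh)+h\}^{1/5}.
\]
This proves the first bound.

Projecting $x$ on $[0,M]$ does not decrease $\xi(x)$, and the projection does not increase $\lambda$-distances. For the other two statements we may therefore restrict $x$ and $x'$ to $[0,M]$, and $j$ to $0\le j\le M/h$. We have $\E\max_j\xi_j^5\le Ch^4$, so $\sup_x\zeta(x)\to0$ in probability.

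Put $r_j=\lambda(x,jh)/h$. Then $\zeta(x)/h\le C+\max_j(C_0\xi_j/h-1-\eta r_j)_+$. Since $(y-r)_+^3\le y^5/r^2$ for $y\ge0$ and $r>0$,
\[
\E\{\zeta(x)/h\}^3\le C+C\sum_j\frac{\phi(jh)+h}{(1+\eta r_j)^2}.
\]
By (A1), $\phi(jh)\le Ch+C\{F^*(jh+h)-F^*(jh)\}/h$, and these difference quotients are bounded. So the sum is at most $C+C\int(1+\eta|r|)^{-2}dr$.
\end{proof}

\subsection{Lipschitz majorants and the iteration}\label{app:iter}

The next lemma is deterministic.

\begin{lemma}\label{lem:major}
There is a constant $C_0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] If $|y|\le g$ and $\Lip(Pg)\le1$, then $|\G y|\le Pg+C_0(\e h+\xi/\e)$ for all $\e\in(0,1]$.
\item[(ii)] If $|y_1-y_2|\le g$ and $|\G y_1|,|\G y_2|\le m$, where $\Lip(m)\le\frac12$, then
\[
|\G y_1-\G y_2|\le Pg+4\Lip(Pg)\,m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=F^*+\G y=\slope(Y)$. Let $\sigma(x)\le x$ and $\tau(x)\ge x$ be the nearest points of increase of $G$ on either side of $x$. By (\ref{fenchel}), for intervals of positive length,
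\begin{equation}\label{average}
\frac{Y(J')}{D(J')}\le G(x)\le\frac{Y(J)}{D(J)}\qquad\text{if $J$ starts at $\sigma(x)$ and $J'$ ends at $\tau(x)$}.
\end{equation}
Whether $\sigma(x)$ belongs to $J$, and $\tau(x)$ to $J'$, is decided by which one-sided limit of $\Psi$ vanishes. The other end of each interval is arbitrary.

(i) The functions $F^*\pm Pg$ are nondecreasing and Lipschitz. Letting $J$ end at $x+\e h$, we get
\[
G(x)\le(F^*+Pg)(x+\e h)+C|W_n(J)|/|J|.
\]
If $|J|\ge h$, the last ratio is at most $\xi(x)$. Otherwise, let $J_-$ and $J_+$ be the adjacent intervals of length $h$, and write
\[
W_n(J)=W_n(J_-\cup J)+W_n(J\cup J_+)-W_n(J_-\cup J\cup J_+).
\]
This bounds the ratio by $7\xi(x)/\e$. The lower bound follows in the same way, with $J'$ starting at $x-\e h$.

(ii) The function $G_1=F^*+\G y_1$ is constant on $[\sigma_1(x),x]$. Hence
\[
\lambda(\sigma_1(x),x)\le m(\sigma_1(x))+m(x)\le2m(x)+\tfrac12\lambda(\sigma_1(x),x),
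\]
so $\lambda(\sigma_1(x),x)\le4m(x)$. Likewise $\lambda(x',\tau_2(x'))\le4m(x')$. For $x'>x$, apply (\ref{average}) to $G_1$ and $G_2$ on the interval from $\sigma_1(x)$ to $\tau_2(x')$. The noise cancels, so $G_1(x)-G_2(x')$ is at most the supremum of $Pg$ over this interval. Let $x'\downarrow x$, and then interchange the indices.
\end{proof}

Use this $C_0$ in (\ref{zeta}). Define $u_0=0$, $u_{k+1}=\G u_k$, and
\[
m=\sum_{k\ge0}P^k\zeta,\qquad\Omega_n=\{\|u\|_\infty\le\kappa,\ \|\zeta\|_\infty\le\eta\}.
\]
The iterates $u_k$ do not depend on $\eta$. By Lemmas \ref{lem:cons}, \ref{lem:P} and \ref{lem:noise}, and Minkowski's inequality,
\begin{equation}\label{m}
\P(\Omega_n)\to1,\qquad\sup_x\|m(x)\|_3\le C_\eta h,\qquad\|m\|_*\le C\eta\ \text{ on }\Omega_n.
\end{equation}

\begin{lemma}\label{lem:iter}
Fix $\rho_1\in(\rho,1)$. For each sufficiently small $\eta$ and all large $n$, we have $|u|\le m$ and $|u_k|\le m$ for all $k$ on $\Omega_n$, and
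\begin{equation}\label{geometric}
\sup_x\E\bigl[|u(x)-u_k(x)|1_{\Omega_n}\bigr]\le C_\eta\rho_1^kh.
\end{equation}
\end{lemma}

\begin{proof}
We work on $\Omega_n$, with $\eta$ so small that $\Lip(m)$ and $\Lip(Pm)$ are at most $\frac12$. Since $m=\zeta+Pm$, Lemma \ref{lem:major}(i) with $\e=1$ shows that $|y|\le m$ implies $|\G y|\le m$. So $|u_k|\le m$. For large $n$ we have $\Lip(\kappa P^k1)\le\frac12$ for all $k$. The same argument and $u=\G u$ then give $|u|\le m+\kappa P^k1$ by induction. Hence $|u|\le m$.

By Lemma \ref{lem:major}(ii), $|u-u_k|\le g_k$, where $g_0=m$, $g_{k+1}=Pg_k+\alpha_km$ and $\alpha_k=4\|Pg_k\|_*$. Thus
\[
g_k=P^km+\sum_{j<k}\alpha_jP^{k-1-j}m,\qquad
\alpha_k\le C\eta\Bigl(\rho^{k+1}+\sum_{j<k}\alpha_j\rho^{k-j}\Bigr).
\]
For small $\eta$, induction gives $\alpha_k\le\rho_1^k$. Insert this in the formula for $g_k$, take expectations and use (\ref{m}).
\end{proof}

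\subsection{Proof of Theorem \ref{th:limit}}\label{app:limit}

For $t,s\in\R$, put $v^k_{n,t}(s)=h^{-1}u_k(t+sh)1_{\Omega_n}$. By (\ref{m}), these variables have uniformly bounded third moments, and
\begin{equation}\label{cone}
|v^k_{n,t}(s)|\le m(t)/h+C\eta|s|.
\end{equation}

\emph{Step 1: points outside $(0,M)$.} Since $p(x,z)\le C\phi(x)$, Lemmas \ref{lem:noise} and \ref{lem:major}(i) give, with $x=t+sh$,
\[
\E|v^k_{n,t}(s)|\le C_\eta\bigl[\phi(x)+\e+\e^{-1}\{\phi(x)+h\}^{1/5}\bigr],\qquad\e\in(0,1].
\]
For $t\notin(0,M)$ the left side therefore tends to zero, locally uniformly in $s$. We put $v_t^k=0$ for these $t$.

\emph{Step 2: the noise.} For $t\in(0,M)$, let
\[
B_{n,t}(s)=\frac{W_n(t+sh)-W_n(t)}{h^2\phi(t)}.
\]
On bounded $s$-intervals, the last term of (\ref{noise}) contributes $O(\kappa^2/h)=o(1)$. By (\ref{maximal}), replacing $\psi_{\hat F_n}$ by $\psi_{F_0}=-\sgn(z)\phi(x)/q(x,z)$ costs $O_p(\kappa^{1/2})$. What remains is a centered sum of independent terms, each bounded by $Ch$. The variance of its increment over $I$ tends to $c(t)|I|$.

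For $t<t'$, an observation contributes to both processes only if its left endpoint is near $t$ and its right endpoint near $t'$. The covariance of the increments over $I$ and $J$ is therefore
\[
-\frac{1+o(1)}{h\{F_0(t')-F_0(t)\}}\iint1\{x\in t+hI,\ x+z\in t'+hJ\}\,dx\,\nu(dz)+o(1).
\]
This tends to $-c(t,t')|I\cap J|$, because $\nu\{z:0<|z-(t'-t)|\le Ch\}\to0$. The Lindeberg theorem gives finite dimensional convergence. Tightness follows from Theorem 2.11.23 of \cite{VW96}, the bracketing central limit theorem for classes changing with $n$, since each class consists of one bounded function times indicators of intervals. So $B_{n,t}$ converges in distribution to $B_t$, locally uniformly and jointly for finitely many $t$.

\emph{Step 3: a fixed number of iterations.} We show by induction on $k$ that $v^k$ is well defined and that, jointly for finitely many $t$,
\begin{equation}\label{induction}
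(B_{n,t},v^0_{n,t},\dots,v^k_{n,t})\stackrel{d}{\longrightarrow}(B_t,v_t^0,\dots,v_t^k),
\end{equation}
where the $v$'s carry the topology of local $L_1$-convergence. For $k=0$ this is Step 2. Assume it for $k$. By (\ref{cone}) and Fatou's lemma, for each $\delta>0$,
\begin{equation}\label{sublinear}
\sup_t\E\Bigl[\max_{j\le k}\sup_s\{|v^j_t(s)|-\delta|s|\}\Bigr]\le C_\delta,
\end{equation}
where $C_\delta$ does not depend on $k$. Hence the series in (\ref{network}) converges and is $o(s^2)$ as $|s|\to\infty$, almost surely. So $v^{k+1}$ is well defined.

The recursion commutes with shifts in $s$, so $v^k_t$ is stationary. As it has only countably many jumps, it is almost surely continuous at each fixed $s$. Replacing all $B_t(s)$ by $B_t(-s)$ preserves their law and replaces $v_t^k(s)$ by $-v_t^k(-s)$, except at the jumps. Hence $v_t^k(s)$ is symmetric and has mean zero. Also, $v^k_t$ and $v^k_{t'}$ are independent if $t-t'\notin\Gamma$.

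Fix $t\in(0,M)$ and let $\nu_c$ be the atomless part of $\nu$. Put
\[
\beta_n(s)=\int p(t,z)\int_0^sv^k_{n,t+z}(r)\,dr\,\nu_c(dz).
\]
By (\ref{induction}), Step 1 and the bound on the third moments,
\[
\E\Bigl[\int_0^sv^k_{n,t+z}(r)\,dr\int_0^sv^k_{n,t+z'}(r)\,dr\Bigr]\longrightarrow0\qquad\text{if }z-z'\notin\Gamma.
\]
Since $\Gamma$ is countable, this covers $\nu_c\otimes\nu_c$-almost all $(z,z')$. Bounded convergence gives $\E\beta_n(s)^2\to0$. As $\E\int_{-K}^K\beta_n'(s)^2ds\le CK$, it follows that $\beta_n\to0$ locally uniformly in probability.

For the atomic part of $\nu$, the bound on the first moments lets us truncate to finitely many atoms, with an error that is small uniformly in $n$. If $t+z\in(0,M)$, then $p(t,z)\nu(\{z\})=c(t,t+z)/c(t)$. Let $Y$ be the function with $F^*+u_{k+1}=\slope(Y)$. Since $p$ and $d$ are Lipschitz and $d=\phi c$, we conclude that
\[
s\mapsto\frac{Y(t+sh)-Y(t)-F_0(t)\{D(t+sh)-D(t)\}}{h^2d(t)}
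\]
converges locally uniformly in distribution to (\ref{network}), jointly with (\ref{induction}). The rescaled abscissa $\{D(t+sh)-D(t)\}/\{hd(t)\}$ tends to $s$.

By the proof of Lemma \ref{lem:major}(ii), the rescaled minorant has contact points within distance $O_p(1)$ on both sides of each fixed $s$. So, with probability close to one, it agrees on $[-K,K]$ with the minorant computed from a large fixed interval. The same is true for (\ref{network}). On a compact interval, uniform convergence of the diagrams implies convergence of the slopes, locally in $L_1$ in the interior and at interior points of continuity. This proves (\ref{induction}) for $k+1$. It also proves joint convergence of the values at any fixed $s$.

\emph{Step 4: the limit in $k$.} By (\ref{geometric}) and Fatou's lemma,
\[
\E|v_t^{k+1}(s)-v_t^k(s)|\le C\rho_1^k,
\]
uniformly in $t$ and $s$. So $X=\lim_kv^k_{t_0}(0)$ exists almost surely, and it is symmetric. Step 3 and (\ref{geometric}) give $u(t_0)/h\to X$ in distribution.

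Under (\ref{noatom}) the sum in (\ref{network}) vanishes for $t=t_0$. Then $X$ is the slope at zero of the convex minorant of $\frac12f_0(t_0)s^2$ plus Brownian motion with variance $1/c(t_0)$. The switch relation and Brownian scaling identify its law as that of $\{4f_0(t_0)/c(t_0)\}^{1/3}Z$. \qed

\medskip
We record some consequences for the next proof. Almost surely, for all $t\in\T$, the functions $v_t^k$ converge locally in $L_1$ to a right-continuous $v_t$, and the functions (\ref{network}) converge locally uniformly. By (\ref{sublinear}), $\sup_k|v_t^k(s)|=o(|s|)$, so the minorants can be localized uniformly in $k$. Hence $v$ is a fixed point of the recursion, and $v_t(s)=o(|s|)$. By stationarity, $v_{t_0}$ is almost surely continuous at zero, so $X=v_{t_0}(0)$.

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

\emph{Part (i).} Let $\gamma'>\gamma$. We first construct $y$ with finitely many nonzero components, all smooth and compactly supported, such that
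\[
y_{t_0}(0)>1,\qquad\min_sy_t'(s)>-f_0(t),\qquad\tfrac12\int\cE(y(s))\,ds<\gamma'.
\]
Start from a nearly optimal element of $\mathcal C$, and set all but finitely many components to zero. Convolve with a smooth probability density on $[-\delta,0]$. The components are then smooth and bounded, with $y_t'\ge-f_0(t)$ and $y_{t_0}(0)\ge1-\delta f_0(t_0)$. Multiply by $1-\delta$ and by a smooth cutoff which varies slowly enough. These steps change $y$ arbitrarily little in $\cH$. Finally, replace $y(s)$ by $\theta y(s/\theta)$, with $\theta$ slightly larger than $1$. This preserves the slopes and multiplies the energy by $\theta^3$.

For fixed $x>0$, define
\[
F_n=F_0+g_n,\qquad g_n(r)=xh\sum_ty_t\Bigl(\frac{r-t}{xh}\Bigr).
\]
There is an $A$, independent of $x$, such that $F_n\in\mathcal F_A$ for all large $n$. The $\chi^2$-divergence of one observation under $F_n$ from one under $F_0$ is
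\[
\chi_n^2=\iint_{e>0}\frac{\{g_n(r+e)-g_n(r)\}^2}{q(r,e)}\,dr\,\nu(de).
\]
Expand the square. After multiplication by $n$, the two squares together tend to $x^3\sum_tc(t)\int y_t^2$. As in Step 2 above, the cross term tends to $-2x^3\sum_{t<t'}c(t,t')\int y_ty_{t'}$. So $n\chi_n^2\to x^3\int\cE(y(s))\,ds$.

Where the numerator is nonzero, $q$ is bounded away from zero, so the likelihood ratio of one observation tends to $1$ uniformly. The Kullback--Leibler divergence of the samples is therefore $(\frac12+o(1))n\chi_n^2$, which is less than $\gamma'x^3$ for large $n$.

Let $A_n=\{T_n-F_0(t_0)>xh\}$. We have $F_n(t_0)-F_0(t_0)=xhy_{t_0}(0)$, where $y_{t_0}(0)>1$. Given $\delta>0$, uniform cube root consistency therefore gives $\liminf_n\P_{F_n}(A_n)\ge1-\delta$ for all large $x$. By the data processing inequality,
\[
\P_{F_n}(A_n)\log\{1/\P_{F_0}(A_n)\}\le\gamma'x^3+\log2.
\]
Let $n\to\infty$, then $x\to\infty$, and then $\delta\downarrow0$ and $\gamma'\downarrow\gamma$.

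\medskip
\emph{Part (ii).} Uniform cube root consistency of the MLE follows from $|u|\le m$ and (\ref{m}), which hold uniformly over $\mathcal F_A$. Part (i) and Theorem \ref{th:limit} then give $\liminf_xx^{-3}\log\P(X>x)\ge-\gamma$. It remains to prove the upper bound.

The law of $B=(B_t)_{t\in\T}$ is a Gaussian measure on $C(\R)^\T$. By its covariance and Lemma \ref{lem:P}, its Cameron--Martin space consists of the paths $\int_0^{\,\cdot}Lg$ with $g\in\cH$, and the squared norm is $\int\cE(g)$. Call a path good if it has the almost sure properties listed at the end of Section \ref{app:limit}. Let $B$ and $\tilde B=B+\int_0^{\,\cdot}Lg$ be good, with fixed points $v$ and $\tilde v$. We claim that $\Delta=\tilde v-v$ belongs to $\cH$ and that
\begin{equation}\label{nonexp}
\int\cE(\Delta(s))\,ds\le\int\cE(g(s))\,ds.
\end{equation}

Suppose that two continuous diagrams of superlinear growth differ by $\int_0^{\,\cdot}\beta$, where $\beta\in L_2(\R)$. Then the difference $\delta$ of the slopes of their minorants is in $L_2(\R)$, and
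\begin{equation}\label{firm}
\int\delta^2\le\int\beta\delta.
\end{equation}
On a finite grid this is the usual inequality for the projection on a convex cone. When we refine and extend the grid, the slopes converge almost everywhere and their differences stay bounded in $L_2$. So (\ref{firm}) follows by weak convergence.

Applied to the iterates, (\ref{firm}) gives
\[
\|\tilde v^{k+1}-v^{k+1}\|_\cH\le2\|g\|_\cH+\rho\|\tilde v^k-v^k\|_\cH.
\]
Hence $\Delta\in\cH$ by Fatou's lemma. Applied to the fixed points, (\ref{firm}) gives
\[
\|\Delta\|_\cH^2\le\langle g-P_0g+P_0\Delta,\Delta\rangle_\cH.
\]
Moving the last term to the left and using the Cauchy--Schwarz inequality for $\cE$ proves (\ref{nonexp}).

Choose finite constants $K_{t,j}$ and a measurable set $\mathcal A$ of good paths, of probability at least $\frac12$, on which
\begin{equation}\label{setA}
|v_t(s)|\le K_{t,j}+|s|/j\qquad\text{for all }t\in\T,\ j\ge1,\ s\in\R.
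\end{equation}
Let $\mathcal K$ be the Cameron--Martin unit ball and let $0<\gamma'<\gamma$. We claim that, for large $x$, no good path in $\mathcal A+(2\gamma'x^3)^{1/2}\mathcal K$ has $X>x$.

Suppose that this fails along $x_i\to\infty$. Let $v^{(i)}$ and $\tilde v^{(i)}$ be the fixed points for the path in $\mathcal A$ and for the shifted path, and put
\[
y^{(i)}(s)=x_i^{-1}\{\tilde v^{(i)}(x_is)-v^{(i)}(x_is)\}.
\]
By (\ref{nonexp}), $\frac12\int\cE(y^{(i)})\le\gamma'$. So a subsequence converges weakly in $\cH$ to a limit $y$ with $\frac12\int\cE(y)\le\gamma'$. By (\ref{setA}), $x_i^{-1}v_t^{(i)}(x_is)\to0$ locally uniformly for each $t$. Hence $f_0(t)s+y_t(s)$ is locally the weak limit of the nondecreasing functions $f_0(t)s+x_i^{-1}\tilde v^{(i)}_t(x_is)$. For $t=t_0$, these functions exceed $1$ on $[0,\infty)$. So $y$ has a version in $\mathcal C$, which contradicts (\ref{gamma}).

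Borell's inequality \cite{Bo75} states that, if $\mathcal A$ has Gaussian measure at least $\frac12$, then the inner measure of $\mathcal A+r\mathcal K$ is at least the standard normal probability of $(-\infty,r]$. Consequently $\P(X>x)\le\exp(-\gamma'x^3)$ for all large $x$. Letting $\gamma'\uparrow\gamma$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{B60} Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} \textbf{22}, 229--252.

\bibitem{Bo75} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} \textbf{30}, 207--216.

\bibitem{DS84} Doyle, P. G. and Snell, J. L. (1984). \emph{Random Walks and Electric Networks}. Mathematical Association of America.

\bibitem{GXZ18} Gao, F., Xiong, J. and Zhao, X. (2018). Moderate deviations and nonparametric inference for monotone functions. \emph{Ann. Statist.} \textbf{46}, 1225--1254.

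\bibitem{vdG00} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem{G89} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} \textbf{81}, 79--109.

\bibitem{G96} Groeneboom, P. (1996). Lectures on inverse problems. In \emph{Lecture Notes in Mathematics} \textbf{1648}, 67--164. Springer.

\bibitem{G23} Groeneboom, P. (2023). Estimation of the incubation time distribution in the singly and doubly interval censored model. arXiv:2310.04225.

\bibitem{G24} Groeneboom, P. (2024). Nonparametric estimation of the incubation time distribution. \emph{Electron. J. Statist.} \textbf{18}, 1917--1969. arXiv:2205.04399.

\bibitem{GJ25} Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

\bibitem{GW92} Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.

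\bibitem{VW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{YB19} Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. \emph{Electron. J. Statist.} \textbf{13}, 646--677.

\end{thebibliography}
\end{document}
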